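\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Quantum Dimensionality Reduction by Foley--Sammon Discriminant Vectors:\\ A Threshold at Condition Number Three}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Linear discriminant analysis (LDA) reduces $M$ labelled vectors in $\mathbb{R}^D$ to $d$ coordinates each. Yu, Guo and Lin proposed to prepare the reduced data as a quantum state, from a quantum random access memory, in time $\sqrt D\,\polylog(MD)$ for well-conditioned data and polylogarithmic $d$. Their derivation treats the projection directions as orthonormal, which LDA eigenvectors generally are not. We determine how far such a running time extends to the Foley--Sammon directions, which maximize Fisher's ratio one at a time subject to orthonormality. Suppose that the within-class covariance has spectrum in $[1,\kappa]$, and that $d$, the number of classes, the centroid norms and the inverse gaps between successive Fisher ratios are polylogarithmic in $MD$. For $\kappa\le 3$, we prepare the state to error $\epsilon$ at cost $\sqrt D\,\poly(\log MD,1/\epsilon)$. For every fixed $\kappa>3$, we construct such data sets, with $d=O(\log MD)$, for which even sampling from the state with constant error takes $\Omega(MD)$ quantum queries. The cause is a change in the worst-case sensitivity of the directions, which is polynomial in $d$ for $\kappa\le3$ and exponential in $d$ for $\kappa>3$.
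\end{abstract}

\maketitle

\section{\label{sec:1}Introduction}

High-dimensional data are often compressed before they are passed to a learning algorithm. When the data carry class labels, the standard linear method is Fisher's linear discriminant analysis (LDA) \cite{Fisher}. It looks for directions along which the ratio of between-class to within-class variance is large, and keeps only the coordinates along those directions.

Cong and Duan gave the first quantum algorithm for LDA \cite{CD}. Yu, Guo and Lin \cite{YGL} asked for a more useful output, a state whose amplitudes are the entire reduced data set. For $M$ vectors in dimension $D$ and a polylogarithmic number $d$ of directions, their stated running time is $\sqrt D\,\polylog(MD)$ times a polynomial in condition numbers and inverse accuracies. Later work moved quantum LDA to block encodings \cite{Liu} and allowed a singular within-class scatter \cite{Ahammad}. The algorithm of Cong and Duan also has a classical sampling analogue \cite{Chia}, and for related tasks in linear algebra the gap between quantum and sampling algorithms is now known to be quartic \cite{Quartic}.

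Our starting point is Eq.~(18) of Ref.~\cite{YGL}, which expands a data vector in the discriminant directions as if they were an orthonormal basis. The usual LDA directions are generalized eigenvectors of the two scatter matrices, and they form such a basis only when these matrices commute. Beyond the commuting case one must give up either orthonormality or the eigenvector equation. The classical way to keep orthonormality is to maximize Fisher's ratio repeatedly, each time on the orthogonal complement of the directions already found. This method is due to Foley and Sammon \cite{FS}. It was extended to many classes in Refs.~\cite{OT,DL}, and recent experiments find that it can classify better than eigenvector LDA \cite{GOLDA}. In the commuting case the two methods agree.

In this paper, we show that a running time of the form proposed in Ref.~\cite{YGL} extends to the Foley--Sammon directions exactly up to within-class condition number $\kappa=3$. We assume that the number of classes, the number of directions, the centroid norms and the inverse gaps between successive ratios are polylogarithmic. For $\kappa\le3$, the reduced state can then be prepared to constant error at cost $\sqrt D\,\polylog(MD)$ (Theorem~\ref{thm:upper}). For any fixed $\kappa>3$, there are inputs of this kind that force $\Omega(MD)$ queries, although the centroids and the data structure of Ref.~\cite{YGL} are supplied for free (Theorem~\ref{thm:lower}). A classical algorithm can read everything in $O(MD)$ queries, so in the worst case no query speedup remains in either $M$ or $D$. The lower bound concerns the Foley--Sammon directions and does not apply to eigenvector LDA.

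Both theorems come from a perturbation analysis. Perturbation bounds are known for discriminant eigenspaces \cite{DK,KB} and for the trace-ratio subspace \cite{Ferrandi}, each of which solves a single optimization problem. The Foley--Sammon directions solve $d$ nested problems, and applying an eigenvector bound $d$ times loses a factor exponential in $d$. We prove that this loss can be avoided when $\kappa\le3$ and cannot when $\kappa>3$. To our knowledge, neither this threshold nor a quantum complexity bound for these directions was known. The closest quantum lower bounds, for transforming the generalized singular values of a matrix pair \cite{Ahammad}, are linear in the condition number and show no threshold.

Sec.~\ref{sec:2} recalls the directions and gives a normal form for them. Sec.~\ref{sec:3} states the theorems, proves stability and describes the algorithm. Sec.~\ref{sec:4} bounds its cost and proves the lower bound, with two arguments deferred to the appendices. Sec.~\ref{sec:5} concludes.

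\section{\label{sec:2}Review of Foley--Sammon Discriminant Vectors}

Let $X$ be the matrix with rows $x_1,\dots,x_M\in\mathbb{R}^D$. The vector $x_i$ belongs to class $c_i$, one of $n$ classes. Write $\mu_c$ for the centroid of class $c$ and $\bar o$ for the mean of all the data. We use the scatter matrices of Ref.~\cite{YGL}, with the within-class one divided by $M$:
\begin{equation}
S=\frac1M\sum_{i=1}^M(x_i-\mu_{c_i})(x_i-\mu_{c_i})^T,\qquad
B=\sum_{c=1}^n(\mu_c-\bar o)(\mu_c-\bar o)^T .
\end{equation}
More generally, a \emph{pair} $(B,S)$ consists of two real symmetric matrices with $S\succ0$. Its Fisher ratio is $J(w)=w^TBw/w^TSw$.

A \emph{discriminant basis} is an orthonormal basis $w_1,\dots,w_D$ in which each $w_j$ maximizes $J$ on $\{w_1,\dots,w_{j-1}\}^\perp$. Its \emph{ratios} are $\lambda_j=J(w_j)$. We put $g_{jk}=\lambda_j-\lambda_k$ and call $g_{j,j+1}$ the $j$th \emph{gap}, with $\lambda_{D+1}=-\infty$. The reduced data set is
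\begin{equation}
Y=XW,\qquad W=(w_1,\dots,w_d).
\end{equation}

For matrices, $\|\cdot\|$ is the operator norm and $\circ$ is the entrywise product. We use two standard facts. The entrywise product of positive semidefinite matrices is positive semidefinite, by Schur's theorem \cite{HJ}. Also, for $0<r<1$,
\begin{equation}
\frac{1-r}{1+r}\,I\preceq\big[r^{|i-j|}\big]\preceq\frac{1+r}{1-r}\,I,
\label{eq:poisson}
\end{equation}
because the symbol of this Toeplitz matrix is the Poisson kernel.

The next lemma says that the usual Lagrange conditions, together with the ordering of the ratios, characterize discriminant bases.

\begin{lemma}\label{lem:normal}
Let $w_1,\dots,w_D$ be orthonormal, let $\lambda_1\ge\dots\ge\lambda_D$, and put $s_{jk}=w_j^TSw_k$. These vectors form a discriminant basis with ratios $\lambda_j$ if and only if
\begin{equation}
w_j^TBw_k=\max(\lambda_j,\lambda_k)\,s_{jk}\qquad\text{for all }j,k.
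\label{eq:normal}
\end{equation}
If the first $d$ gaps are positive, then $w_1,\dots,w_d$ are unique up to sign. Near such a pair, they and their ratios vary smoothly, and $\lambda_{d+1}$ varies continuously.
\end{lemma}

\begin{pf}
Let $V_j$ be the span of $w_j,\dots,w_D$. If $w_j$ maximizes $J$ on $V_j$, then the form $\lambda_jS-B$ is positive semidefinite on $V_j$ and vanishes at $w_j$. Hence $w_k^T(\lambda_jS-B)w_j=0$ for $k\ge j$, which is Eq.~(\ref{eq:normal}).

Conversely, under Eq.~(\ref{eq:normal}) the matrix of this form on $V_j$ is $[s_{kl}\min(g_{jk},g_{jl})]_{k,l\ge j}$. The matrix of pairwise minima of nonnegative numbers is positive semidefinite. By Schur's theorem, $J\le\lambda_j=J(w_j)$ on $V_j$.

Finally, $J\le\lambda_{j+1}$ on the hyperplane $V_{j+1}$ of $V_j$. So the second generalized eigenvalue of the pair compressed to $V_j$ is at most $\lambda_{j+1}$. If the gap is positive, the top eigenvalue is simple, and the last claims follow by induction on $j$.
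\end{pf}

Two consequences will be used below. A discriminant basis of a direct sum of pairs is obtained by merging discriminant bases of the summands in order of their ratios. A limit of discriminant bases is a discriminant basis, so a basis can be followed along a path of pairs for as long as its gaps stay bounded below.

\section{\label{sec:3}Quantum Dimensionality Reduction with Orthonormal Directions}

The input is held in a quantum random access memory (QRAM), as in Ref.~\cite{YGL}. Let $X_0$ have rows $x_i-\mu_{c_i}$ and let $C$ have columns $\mu_c-\bar o$, so that $S=X_0^TX_0/M$ and $B=CC^T$. The memory contains the labels, the centroids, $\bar o$, and the entries of $X$, $X_0$ and $C^T$. For each of these three matrices it also contains the Kerenidis--Prakash trees \cite{KP}, which store partial sums of squared entries and the signs of the entries. A \emph{query} reads one memory cell, at an address that may be in superposition. The \emph{cost} counts queries, gates and classical operations on the data. We treat stored numbers as exact, and comment on rounding at the end of Sec.~\ref{sec:4}.

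The goal is the state
\begin{equation}
|\psi_Y\rangle=\frac1{\|Y\|_F}\sum_{i=1}^M\sum_{j=1}^d y_{ij}|i\rangle|j\rangle ,
\end{equation}
for any choice of the signs of $w_1,\dots,w_d$. For $L\ge2$ and $d<D$, call the input a \emph{$(\kappa,L)$-instance} if
\begin{equation}
I\preceq S\preceq\kappa I,\qquad n,\ d,\ \max_c\|\mu_c\|\le L,\qquad \lambda_j-\lambda_{j+1}\ge 1/L\quad(1\le j\le d).
\end{equation}
The lower bound on $S$ fixes the unit of length. Throughout,
\begin{equation}
\gamma=\max\{1,\kappa-2\}.
\end{equation}

\begin{theorem}\label{thm:upper}
There is a quantum algorithm that, given $\kappa$, $L$, $\epsilon\in(0,1)$ and a $(\kappa,L)$-instance, outputs with probability at least $0.9$ a state within trace distance $\epsilon$ of $|\psi_Y\rangle$ for some choice of signs. Its cost is
\[
\sqrt D\,\poly\big(\kappa,L,\gamma^d,1/\epsilon,\log MD\big).
\]
For $\kappa\le3$ this is $\sqrt D\,\poly(L,1/\epsilon,\log MD)$.
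\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\kappa>3$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $D\ge2d$, $M\ge8D$ and $n=2d+1$. Suppose that, on every $(\kappa,d^{13})$-instance of these dimensions, a quantum algorithm outputs $(i,j)$ from a distribution within total variation distance $1/4$ of $y_{ij}^2/\|Y\|_F^2$. Then it makes at least
\[
c\min\{MD,\ 2^{cd}\}
\]
queries in the worst case.
\end{theorem}

Measuring a state that meets the guarantee of Theorem~\ref{thm:upper} with $\epsilon=0.1$ gives such a sample, whatever the signs. So Theorem~\ref{thm:lower} applies to state preparation. Taking $d=\lceil c^{-1}\log_2MD\rceil$ gives the bound $\Omega(MD)$ with $L=\polylog(MD)$. This choice is allowed for large $M\ge8D$ whenever $D$ exceeds a suitable constant times $\log M$.

\subsection{\label{sec:3.1}Basic Ideas}

The algorithm replaces $(B,S)$ by a nearby pair that has a small classical description. We therefore need to know how far $W$ moves when the pair is perturbed.

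\subsubsection{Linearize the optimality conditions}

Let the pair move smoothly, with its first $d$ gaps positive. Complete $w_1,\dots,w_d$ smoothly to an orthonormal basis that is a discriminant basis at the instant considered. For $j\le d$ and $k\ge j$, the identity $w_k^T(B-\lambda_jS)w_j=0$ holds at all nearby times. On this set of index pairs $(j,k)$ define
\begin{equation}
z_{jj}=\dot\lambda_j,\qquad z_{jk}=g_{jk}\,w_k^T\dot w_j\quad(k>j),\qquad f_{jk}=w_k^T(\dot B-\lambda_j\dot S)w_j .
\label{eq:zf}
\end{equation}
By Eq.~(\ref{eq:normal}), for $k\ge j$,
\[
w_k^T(B-\lambda_jS)w_l=\begin{cases}g_{lj}\,s_{kl},&l<j,\\-\min(g_{jk},g_{jl})\,s_{kl},&l\ge j.\end{cases}
\]
Orthonormality gives $w_i^T\dot w_k=-z_{ik}/g_{ik}$ for $i<k$ and $i\le d$. Differentiating the identity thus gives $Tz=f$, where
\begin{equation}
(Tz)_{jk}=s_{jk}z_{jj}+\sum_{i<j}\frac{g_{ij}}{g_{ik}}\,s_{ij}z_{ik}+\sum_{i<j}s_{ik}z_{ij}+\sum_{l>j}\min\Big(1,\frac{g_{jk}}{g_{jl}}\Big)s_{kl}z_{jl}.
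\label{eq:T}
\end{equation}
We use the inner product $\langle z,z'\rangle=\sum_jz_{jj}z'_{jj}+2\sum_{j<k}z_{jk}z'_{jk}$ and its norm. If the first $d$ gaps are at least $\Delta$, then Eq.~(\ref{eq:zf}) gives
\begin{equation}
\|\dot W\|_F\le\|z\|/\Delta,\qquad \|f\|\le\sqrt{2d}\,\max_{j\le d}\|\dot B-\lambda_j\dot S\|.
\label{eq:norms}
\end{equation}

\subsubsection{Bound the inverse of $T$}

The number three appears in the following estimate, which depends on neither $D$ nor the sizes of the gaps.

\begin{lemma}\label{lem:inverse}
Let $s$ be any symmetric matrix with $I\preceq s\preceq\kappa I$, and let $\lambda$ be any nonincreasing sequence whose first $d$ gaps are positive. Then the operator in Eq.~(\ref{eq:T}) is invertible, and $\|T^{-1}\|\le9d\gamma^d$.
\end{lemma}

\begin{pf}
Extend $z$ to a symmetric $D\times D$ matrix, with zeros where both indices exceed $d$. Let $z_a$ be its $a$th row, so that $\|z\|^2=\sum_a\|z_a\|^2$. Let $z_a^-$ list the entries $z_{ia}$ with $i<a$ and $i\le d$. Let $z_a^+$ list the entries $z_{ak}$ with $k>a$ if $a\le d$, and be empty otherwise. On either index set define
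\[
K^a_{kl}=\frac{\min(|g_{ak}|,|g_{al}|)}{\max(|g_{ak}|,|g_{al}|)} .
\]
This is the positive definite kernel $e^{-|u-u'|}$ at the points $\log|g_{ak}|$, and its diagonal entries are $1$. Schur's theorem, applied to $s-I$ and $\kappa I-s$, gives $I\preceq s\circ K^a\preceq\kappa I$ on each index set.

Write $A[y]=y^TAy$, using the principal submatrix that matches $y$. We claim that
\begin{equation}
\langle z,Tz\rangle=\sum_{a=1}^D\Big(s[z_a]-(s\circ K^a)[z_a^-]+(s\circ K^a)[z_a^+]\Big).
\label{eq:energy}
\end{equation}
For $i<j<k$ we have $g_{ij}/g_{ik}=1-K^k_{ij}$. So the second term of Eq.~(\ref{eq:T}), in the rows with $k>j$, contributes $\sum_k(s-s\circ K^k)[z_k^-]$. For $k,l>j$ we have $\min(1,g_{jk}/g_{jl})+\min(1,g_{jl}/g_{jk})=1+K^j_{kl}$. So the fourth term contributes $\sum_j(s+s\circ K^j)[z_j^+]$. The remaining contributions are
\[
\sum_{j\le d}\Big(s_{jj}z_{jj}^2+2z_{jj}\sum_{k\ne j}s_{jk}z_{jk}+2\sum_{i<j<k}s_{ik}z_{ij}z_{jk}\Big)=\sum_a\big(s[z_a]-s[z_a^-]-s[z_a^+]\big).
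\]
This proves Eq.~(\ref{eq:energy}). Both $\sum_a\|z_a^-\|^2$ and $\sum_a\|z_a^+\|^2$ equal $\sum_{j<k}z_{jk}^2$. Hence
\begin{equation}
\langle z,Tz\rangle\ge\sum_jz_{jj}^2+(3-\kappa)\sum_{j<k}z_{jk}^2\ge-\theta\|z\|^2,\qquad\theta=\frac{\gamma-1}2 .
\label{eq:three}
\end{equation}

For $\kappa<3$ this already bounds $T^{-1}$. To cover every $\kappa$, including $\kappa=3$, we use a matrix form of Harnack's inequality. Call $j$ the \emph{level} of $(j,k)$. The operator $T$ is block lower triangular with respect to levels. If $z$ is supported on level $j$, the summands of Eq.~(\ref{eq:energy}) with $a\ne j$ vanish, and the summand with $a=j$ is at least $\|z_j\|^2+\|z_j^+\|^2=\|z\|^2$. Thus
\[
H=\tfrac12(T+T^*)+\theta I
\]
is positive semidefinite, and its diagonal blocks are at least $(1+\theta)I$.

Let $R$ multiply level $j$ by $r^j$, where $0<r<1$, and put $T_r=RTR^{-1}$. By triangularity, $\frac12(T_r+T_r^*)+\theta I$ has blocks $r^{|i-j|}H_{ij}$. By Eq.~(\ref{eq:poisson}) and Schur's theorem, it is at least $\frac{1-r}{1+r}(1+\theta)I$. With $r=d/((d+1)\gamma)$ we obtain
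\[
\langle z,T_rz\rangle\ge\frac{1-r\gamma}{1+r}\|z\|^2\ge\frac{\|z\|^2}{2d+1}.
\]
Therefore $\|T^{-1}\|\le r^{1-d}(2d+1)\le e(2d+1)\gamma^d\le9d\gamma^d$.
\end{pf}

\subsubsection{Pass to finite perturbations}

\begin{proposition}\label{prop:stable}
Put $\Gamma=(\kappa L)^{c_0}\gamma^d$, where $c_0$ is a large absolute constant. Let $(B,S)$ come from a $(\kappa,L)$-instance. Suppose that $B'\succeq0$, $I\preceq S'\preceq\kappa I$, and $\|B-B'\|,\|S-S'\|\le\eta\le\Gamma^{-2}$. Then the first $d$ gaps of $(B',S')$ are at least $1/(2L)$, and its first $d$ directions satisfy $\|W'-W\|_F\le\Gamma\eta$ for suitable signs.
\end{proposition}

\begin{pf}
Move along the segment between the pairs. Since $\|B\|\le\|C\|_F^2\le4L^3$, all ratios lie in $[0,5L^3]$. While the first $d$ gaps are at least $1/(2L)$, Lemma~\ref{lem:inverse} and Eq.~(\ref{eq:norms}) give
\[
\|\dot W\|_F\le2L\cdot9d\gamma^d\cdot\sqrt{2d}\,(1+5L^3)\eta\le\Gamma\eta .
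\]
Each of $\lambda_1,\dots,\lambda_{d+1}$ is the maximum of $J$ over the unit vectors orthogonal to the preceding columns of $W$. These sets move by $O(\Gamma\eta)$ in Hausdorff distance. On unit vectors, $J$ is $O(\kappa L^3)$-Lipschitz in $w$, $B$ and $S$. So the gaps change by $O(\kappa L^3/\Gamma)$, which is less than $1/(4L)$. They never fall to $1/(2L)$, and the bound on $\dot W$ holds on the whole segment.
\end{pf}

\subsection{\label{sec:3.2}The Algorithm}

A block encoding of a matrix is a unitary that contains it as a designated block. We use the following results of Gily\'en, Su, Low and Wiebe \cite{GSLW}. The notation $\tilde O$ hides factors polylogarithmic in $MD$ and in the inverse error.
\begin{enumerate}
\item[(a)] If $A$ has $D$ columns, is stored in Kerenidis--Prakash trees and satisfies $\|A\|\le\alpha$, then $A/(2\alpha)$ has a block encoding of cost $\tilde O(\sqrt D)$. This is uniform singular value amplification applied to $A/(\alpha\sqrt D)$, which the trees encode because $\|A\|_F\le\alpha\sqrt D$.
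\item[(b)] Products and averages of block-encoded matrices can be block encoded with one use of each. If $A$ is Hermitian and $P$ is a real polynomial bounded by $1$ on $[-1,1]$, then $P(A)/2$ can be block encoded with $O(\deg P)$ uses of $A$.
\item[(c)] The indicator of an interval can be approximated to error $\xi$, at points of $[-1,1]$ at distance at least $\beta$ from its endpoints, by such a polynomial of degree $O(\beta^{-1}\log(1/\xi))$.
\end{enumerate}
We apply (a) to $X_0$, $C^T$ and $X$, whose norms are at most $\sqrt{\kappa M}$, $2L^{3/2}$ and $\sqrt M(\sqrt\kappa+L)$. In particular, $S/(4\kappa)$ has a block encoding of cost $\tilde O(\sqrt D)$. The three steps below use accuracies $\eta>\chi>\zeta$, which are fixed in Sec.~\ref{sec:4.1}.

(1) \emph{Estimate the centroid overlaps in each spectral band.} Cut the real line into intervals of length $\eta$ with a uniformly random offset, as in consistent phase estimation \cite{TaShma}. Let $q=O(\kappa/\eta)$ bound the number of intervals that meet $[1,\kappa]$. For each such interval $a$, choose a point $t_a\in[1,\kappa]$ in it, and let $\Pi_a$ be the corresponding spectral projector of $S$. Then $S'=\sum_at_a\Pi_a$ satisfies $I\preceq S'\preceq\kappa I$ and $\|S-S'\|\le\eta$.

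Let $\Pi$ project onto the eigenvalues of $S$ that lie within $\beta$ of an endpoint. The expectation of $\|\Pi C\|_F^2$ is at most $8L^3\beta/\eta$. By Markov's inequality and (c), we can choose $1/\beta$ and the degrees of polynomials $P_a$, bounded by $1$ on $[-4\kappa,4\kappa]$, to be $\poly(\kappa,L,1/\zeta)$ so that, with probability $0.99$,
\begin{equation}
\|P_a(S)C-\Pi_aC\|\le\zeta/(4L^{3/2})\qquad\text{for all }a.
\label{eq:filter}
\end{equation}
Estimate the entries of $C^TP_a(S)C$ by Hadamard tests. With probability $0.99$, this gives real symmetric $n\times n$ matrices $G_a$ with $\|G_a-C^T\Pi_aC\|\le\zeta$ for all $a$.

(2) \emph{Solve a small classical problem.} Diagonalize each $G_a$, and keep the eigenvalues $g\ge\chi$ with their orthonormal eigenvectors $e$. Each kept triple $(a,g,e)$ supplies a row $\sqrt g\,e^T$ of a matrix $\hat C$ and an entry $t_a$ of a diagonal matrix $\hat S$. Compute the first $d$ discriminant vectors $\hat W$ of the pair $(\hat C\hat C^T,\hat S)$, whose dimension is at most $qn$.

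(3) \emph{Project the data.} Let $\hat W_{a,g,e}$ be the row of $\hat W$ indexed by $(a,g,e)$, and put
\[
H_a=\sum_{(g,e)}g^{-1/2}\,e\,\hat W_{a,g,e},\qquad \tilde W=\sum_aP_a(S)\,C\,H_a .
\]
The $n\times d$ matrices $H_a$ are known, and $\|H_a\|\le\chi^{-1/2}$. Apply a block encoding of $X\tilde W$ to the first register of $d^{-1/2}\sum_j|j\rangle|j\rangle$, and postselect on the designated block. This leaves a state proportional to $\sum_{i,j}(X\tilde W)_{ij}|i\rangle|j\rangle$.

\section{\label{sec:4}Runtime Analysis}

\subsection{\label{sec:4.1}The Upper Bound}

We first check the output. For a large absolute constant $c_1$, take
\[
\eta=\frac{\epsilon}{c_1\kappa L\Gamma^2},\qquad\chi=\frac1q\Big(\frac{\eta}{c_1L^3}\Big)^2,\qquad\zeta=\frac{\eta\chi}{c_1qL^3}.
\]
Let $U$ have a column $\Pi_aCe/\sqrt g$ for each kept triple. Columns from different intervals are orthogonal, and $\|U^TU-I\|\le\zeta/\chi$. Hence $\bar U=U(U^TU)^{-1/2}$ is an isometry with $\|U-\bar U\|\le\zeta/\chi$ and $S'\bar U=\bar U\hat S$.

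If $Q_a$ projects onto the discarded eigenvectors of $G_a$, then $C-U\hat C=\sum_a\Pi_aCQ_a$. The summands have orthogonal ranges and squared norms at most $\chi+\zeta$. Thus $\|C-U\hat C\|\le\sqrt{2q\chi}$, and $\|\hat C\|=O(L^{3/2})$. For $B'=\bar U\hat C\hat C^T\bar U^T$ we get
\[
\|B-B'\|=O\big(L^3(\sqrt{q\chi}+\zeta/\chi)\big)\le\eta .
\]

Proposition~\ref{prop:stable} applies to $(B',S')$, so the first $d$ ratios of this pair are positive. The pair is the direct sum of a copy of $(\hat C\hat C^T,\hat S)$ and a pair whose ratios are all zero. Therefore $\hat W$ exists and $W'=\bar U\hat W$. Since $U\hat W=\sum_a\Pi_aCH_a$, Eq.~(\ref{eq:filter}) gives, for suitable signs in $W$,
\[
\|\tilde W-W\|\le q\zeta/\sqrt\chi+\zeta/\chi+\Gamma\eta\le3\Gamma\eta .
\]
Moreover,
\begin{equation}
X^TX=MS+\sum_i\mu_{c_i}\mu_{c_i}^T\succeq MI,
\label{eq:total}
\end{equation}
so $\|Y\|_F^2\ge Md$. It follows that $\|X\tilde W-Y\|_F/\|Y\|_F\le3\Gamma\eta(\sqrt\kappa+L)\le\epsilon/4$.

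All of $q$, $1/\chi$ and $1/\zeta$ are polynomial in $\kappa$, $L$, $\gamma^d$ and $1/\epsilon$. Step (1) uses the block encodings in (a) polynomially many times. Step (2) solves $d$ eigenvalue problems of polynomial size, each with top eigenvalue gap at least $1/(2L)$. Rounding errors grow by at most a polynomial factor per problem, so polynomially many bits suffice. In step (3), the block encoding divides $X\tilde W$ by $\sqrt M$ times a polynomial. Since $\|Y\|_F^2\ge Md$, polynomially many repetitions make the postselection succeed with probability $0.99$. The errors of the block encodings can be made negligible at polylogarithmic cost. Each use of (a) costs $\tilde O(\sqrt D)$, and Theorem~\ref{thm:upper} follows.

\subsection{\label{sec:4.2}The Lower Bound}

An instance for a smaller $\kappa$ is also an instance for a larger one, so assume $3<\kappa\le4$. From here on, implied constants may depend on $\kappa$. The next proposition, proved in Appendix~\ref{app:A}, supplies a pair that turns an exponentially small perturbation into an inverse polynomial shift of its last ratio.

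\begin{proposition}\label{prop:amp}
There are $\tau>0$ and an integer $m$, depending only on $\kappa$, with the following property. Let $N$ be a large multiple of $m+1$, and put $\delta=N^{-12}$ and $v=(1,\dots,1)^T/\sqrt N$. There are symmetric $N\times N$ matrices $B^0,S^0$ and a number $0<\sigma\le2^{-\Omega(N)}$ such that
\[
(1+\tau)I\preceq S^0\preceq(\kappa-\tau)I,\qquad\|B^0-S^0\|\le4N^{-3/2},
\]
and, for every symmetric $E$ with $\|E\|\le\sigma/N^2$, the pair $(B^0+E,\ S^0\mp\sigma vv^T)$ has all gaps $\Omega(N^{-3})$ and
\[
\lambda_N=1\pm(1+O(1/N))\,\delta .
\]
\end{proposition}

We let the sign of this perturbation depend on many data entries, and then make the shift of $\lambda_N$ visible in one sample.

(1) \emph{Choose a counting problem.} Let $N$ be the largest multiple of $m+1$ that is at most $d/100$. Choose powers of two $p,h\ge2$ with
\[
p\le M/4,\qquad h\le D/2,\qquad ph\le\sigma^{-1/8},\qquad ph=\Omega\big(\min\{MD,\sigma^{-1/8}\}\big).
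\]
The hidden input consists of vectors $u_1,\dots,u_p\in\{\pm1\}^h$, each with coordinate sum $0$ or $2$. The number $\omega$ of vectors with sum $2$ is either $p/2$ or $p/2+1$, and the task is to decide which.

Ambainis's bound \cite{Ambainis} states the following. If each input of one kind has at least $a$ neighbours of the other kind at Hamming distance one, and each input of the other kind has at least $b$ such neighbours, then deciding the kind with probability $2/3$ takes $\Omega(\sqrt{ab})$ quantum queries. Here $a=(p/2)(h/2)$ and $b=(p/2+1)(h/2+1)$. So $\Omega(ph)$ queries to the signs are necessary.

(2) \emph{Build the data.} Split $\mathbb{R}^D$ orthogonally as $V\oplus V'\oplus V''$. The space $V$ is spanned by the uniform unit vector on the first $h$ coordinates and by the next $N-1$ coordinate axes. Identify it isometrically with $\mathbb{R}^N$ so that this uniform vector becomes $v$. The space $V''$ is spanned by the last $d-N$ coordinate axes, which we call \emph{markers}. The space $V'$ is what remains. Put $\beta_k=1+\delta/2-k\delta/d$ for $1\le k\le d-N$, and define
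\[
B=B^0\oplus0\oplus\diag(2\beta_k),\qquad S^{\rm fix}=\big(S^0-(p+1)\sigma vv^T\big)\oplus2I\oplus2I .
\]

The matrix $B$ is positive semidefinite of rank $d$. Its spectral decomposition gives $B=2\sum_{k=1}^db_kb_k^T$ with $\|b_k\|^2\le3$. For each of the $2d$ vectors $\pm b_k$, form a class of $\lfloor M/(8d)\rfloor$ copies of that vector. One further class contains all the other data vectors:
\begin{itemize}
\item the $2D$ vectors $\pm\sqrt{M\xi/2}\,e$, where $e$ runs over an orthonormal eigenbasis of $S^{\rm fix}$ that includes the markers, and $\xi$ is the eigenvalue of $e$;
\item the $2p$ vectors $\pm\sqrt{\sigma Mh/4}\;u_i$, placed in the first $h$ coordinates;
\item enough zero vectors to bring the total to $M$.
\end{itemize}
There is room for these, because $M/4+2D+2p\le M$. The last class has centroid $0$, and $\bar o=0$. Hence the between-class scatter is $B$, and
\[
S=S^{\rm fix}+\frac{\sigma h}2\sum_{i=1}^pu_iu_i^T .
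\]

The labels, the centroids and all squared entries are independent of the hidden input. Every memory cell thus depends on at most one hidden sign, and a QRAM query can be simulated with two queries to the signs.

(3) \emph{Locate the ratios.} The projection of $u_i$ onto $V$ is $0$ or $2v/\sqrt h$, according to its coordinate sum. So the compression of $S$ to $V$ is
\begin{equation}
S_V=S^0+(2\omega-p-1)\sigma vv^T=\begin{cases}S^0-\sigma vv^T,&\omega=p/2,\\S^0+\sigma vv^T,&\omega=p/2+1.\end{cases}
\label{eq:SV}
\end{equation}
With $\nu=\sigma^{3/4}\ge\sigma(ph)^2$, we also have
\begin{equation}
\|S-(S^0\oplus2I\oplus2I)\|\le2\nu,
\label{eq:nu}
\end{equation}
and in particular $I\preceq S\preceq\kappa I$. The space $V''$ splits off exactly. The coupling between $V$ and $V'$ can be larger than $\sigma$, but it acts only at second order. Appendix~\ref{app:B} proves the following.

\begin{lemma}\label{lem:null}
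In any discriminant basis of the pair restricted to $V\oplus V'$, the first $N$ ratios are those of $(B^0+E,S_V)$ for some symmetric $E$ with $\|E\|=O(N\nu^2)$. The other ratios are $O(\nu^2)$.
\end{lemma}

For large $d$ we have $O(N\sigma^{3/2})\le\sigma/N^2$, so Proposition~\ref{prop:amp} applies. The first $N-1$ of these ratios exceed $1+\Omega(N^{-3})$. The $N$th is $1+(1+o(1))\delta$ if $\omega=p/2$, and $1-(1+o(1))\delta$ otherwise. The markers have ratios $\beta_k\in(1-\delta/2,1+\delta/2)$.

Merge the two lists. The first $d$ gaps are at least $\delta/d\ge2d^{-13}$, so the data form a $(\kappa,d^{13})$-instance. The $k$th marker is $\pm w_{N+k}$ if $\omega=p/2$, and it is $\pm w_{N+k-1}$ if $\omega=p/2+1$.

(4) \emph{Read the answer from one sample.} The last class contains two vectors of length $\sqrt M$ along the $k$th marker, at known row indices. Each of these rows of $Y$ has a single nonzero entry, whose column is $N+k$ or $N+k-1$ and reveals $\omega$. Together these rows have squared norm $2M(d-N)\ge1.98Md$. By Eq.~(\ref{eq:total}),
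\[
\|Y\|_F^2\le M\big(2(d-N)+4N\big)+3M/4\le M(2.02d+1).
\]
So an exact sample reveals $\omega$ with probability at least $0.97$, and a sample with error $1/4$ does so with probability at least $0.72$. The sampler therefore makes $\Omega(ph)=\Omega(\min\{MD,2^{\Omega(d)}\})$ queries. This proves Theorem~\ref{thm:lower}.

The hard instances do not need long words. Round the vectors $b_k$ and the vectors of the last class to $O(d+\log M)$ bits per entry, symmetrically about zero, and build the memory from the rounded data. Each cell still depends on at most one hidden sign. By Proposition~\ref{prop:stable} with $L=d^{13}/2$, the promise still holds and the output distribution changes negligibly.

\section{\label{sec:5}Conclusions}

We have located the condition number up to which the running time proposed by Yu, Guo and Lin can be attained with Foley--Sammon directions. When the parameter $L$ is polylogarithmic, cost $\sqrt D\,\polylog(MD)$ suffices for constant error if $\kappa\le3$, and $\Omega(MD)$ queries can be necessary if $\kappa>3$. For fixed $\kappa>3$, the two theorems also match in their dependence on $d$. With $L=d^{13}$, $D=2d$ and $M=2^d$, the query complexity is $2^{\Theta(d)}$. Propositions~\ref{prop:stable} and~\ref{prop:amp} involve nothing quantum, and they apply equally to classical computations from estimated scatter matrices.

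The lower bound is a worst-case statement about $|\psi_Y\rangle$, with its columns in order. Its instances have one large class and some very small entries. It does not exclude cheaper preparation of other reduced data that classify about as well. We have not optimized the polynomial in Theorem~\ref{thm:upper}, and the exact exponential rate for $\kappa>3$ remains open.

\appendix

\section{\label{app:A}PROOF OF PROPOSITION~\ref{prop:amp}}

We choose $S^0$ with negative off-diagonal entries. Then $T$ is an M-matrix, so its inverse is nonnegative and contributions to the response cannot cancel.

\emph{The pair.} For small $\tau\in(0,1/10)$ put
\[
\rho=1-\tau,\qquad b=(\kappa-1-8\tau)\frac{1-\rho}{1+\rho},\qquad a=\frac{\rho b}{1+4\tau}.
\]
The inequality $\rho(1+a)>1$ is equivalent to
\[
\frac{(\kappa-1-8\tau)\rho^2}{(1+4\tau)(1+\rho)}>1 .
\]
As $\tau\to0$ the left side tends to $(\kappa-1)/2$, which exceeds $1$ because $\kappa>3$. Fix such a $\tau$, and then fix $m\ge2$ with
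\begin{equation}
a\rho\,[\rho(1+a)]^{m-2}\,\tau^2/8\ge2 .
\label{eq:m}
\end{equation}

Divide $1,\dots,N$ into $\ell=N/(m+1)$ consecutive blocks. Each block has $m$ \emph{heavy} indices followed by one \emph{light} index. Start with the block diagonal matrix that equals $(\kappa-4\tau)I-b[\rho^{|i-j|}]$ on the heavy indices of each block and $1+4\tau$ on each light index. By Eq.~(\ref{eq:poisson}), its spectrum lies in $[1+4\tau,\kappa-4\tau]$.

For every two consecutive blocks, subtract $\tau$ symmetrically at two positions. One joins the last heavy index of the earlier block to the light index of the later block. The other joins the light index of the earlier block to the first heavy index of the later block. These changes have total norm at most $2\tau$. Finally subtract $\tau vv^T$, and call the result $S^0$. Its spectrum lies in $[1+\tau,\kappa-\tau]$, and all its off-diagonal entries are at most $-\tau/N$.

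In block $t$, set
\[
\lambda^0=1+(\ell-t+\tau^j)N^{-3}\ \text{ at the $j$th heavy index},\qquad\lambda^0=1+(\ell-t)N^{-3}\ \text{ at the light index}.
\]
These numbers decrease with gaps at least $\tau^mN^{-3}$, lie in $[1,1+N^{-2}]$, and end at $\lambda^0_N=1$. Define $B^0_{jk}=\max(\lambda^0_j,\lambda^0_k)S^0_{jk}$. Then $\|B^0-S^0\|\le N^{-2}\|S^0\|_F\le4N^{-3/2}$. By Lemma~\ref{lem:normal}, the standard basis is a discriminant basis of $(B^0,S^0)$ with ratios $\lambda^0_j$.

\emph{Positivity.} Let $T^0$ be the operator in Eq.~(\ref{eq:T}) for this pair, with $d=D=N$. In row $(j,k)$, the coefficient of $z_{jk}$ is $S^0_{kk}$. Every other coefficient is a nonnegative multiple of an off-diagonal entry of $S^0$. So $T^0=\mathcal D-\mathcal N$, where $\mathcal D$ is diagonal with entries in $[1,4]$ and $\mathcal N\ge0$ entrywise.

Let $x_1=1+\tau/4$. For $0\le x\le x_1$, the operator $\mathcal D-x\mathcal N$ is Eq.~(\ref{eq:T}) with $s=xS^0+(1-x)\diag S^0$, and this matrix has spectrum in $[1,\kappa]$. By Lemma~\ref{lem:inverse}, $\mathcal D-x\mathcal N$ has an inverse of norm at most $9N2^N$. The spectral radius of a nonnegative matrix is one of its eigenvalues \cite{HJ}, so that of $\mathcal D^{-1}\mathcal N$ is less than $1/x_1$. The Neumann series therefore converges on $[0,x_1]$. With $\mathbf 1$ the all-ones array,
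\[
\varphi(x)=\big[(\mathcal D-x\mathcal N)^{-1}\mathbf 1\big]_{NN}
\]
is a power series with nonnegative coefficients, and $1/4\le\varphi(x)\le9N^22^N$. Put $\Phi=\varphi(1)$.

\emph{Exponential growth.} Let $z=(T^0)^{-1}\mathbf 1$, whose entries are all at least $1/4$. In $\mathcal Dz=\mathbf 1+\mathcal Nz$, we may drop any terms on the right to get a lower bound.

Consider a block with light index $k$, and number its heavy indices $1,\dots,m$. For heavy $i<j$ we have $g_{ij}/g_{ik}=1-\tau^{j-i}\ge\rho$. The second term of Eq.~(\ref{eq:T}) gives
\[
z_{jk}\ge aZ_j,\qquad Z_j=\sum_{1\le i<j}\rho^{j-i}z_{ik}.
\]
Now $Z_2=\rho z_{1k}$ and $Z_{j+1}=\rho(Z_j+z_{jk})\ge\rho(1+a)Z_j$. Hence $z_{mk}\ge a\rho[\rho(1+a)]^{m-2}z_{1k}$.

Let $m'$ and $k'$ be the last heavy index and the light index of the preceding block. The third term in row $(k',k)$ gives $z_{k'k}\ge\tau z_{m'k'}/2$. Since $g_{k'1}/g_{k'k}=\rho$, the second term in row $(1,k)$ gives $z_{1k}\ge\tau z_{k'k}/4$. By Eq.~(\ref{eq:m}), $z_{mk}\ge2z_{m'k'}$, so the response at least doubles from block to block. Row $(N,N)$ then gives
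\begin{equation}
\Phi=z_{NN}\ge\frac\tau N\,z_{N-1,N}\ge\frac\tau N\,2^{\ell-3}.
\label{eq:Phi}
\end{equation}

\emph{Nearby pairs.} Call a pair \emph{close} if it has a discriminant basis $W$ with $\|W-I\|_F$, $\|S-S^0\|$ and all $|\lambda_j-\lambda_j^0|$ at most $N^{-5}$. For a close pair, every entry of $s=W^TSW$ and every $g_{jk}$ is within a factor $1+O(N^{-2})$ of its value at $(B^0,S^0)$. The same is then true of every entry of $T$. Comparing Neumann series, we find that $T^{-1}\ge0$ and that $(T^{-1}\mathbf 1)_{NN}$ lies between $\varphi(1-O(N^{-2}))$ and $\varphi(1+O(N^{-2}))$, up to a factor $1+O(N^{-2})$.

The function $\log\varphi(e^u)$ is nondecreasing and convex, because $\varphi$ has nonnegative coefficients. For $u\le\log x_1$, its values lie in an interval of length $O(N)$. So its slope is $O(N)$ for $u\le\frac12\log x_1$. For every close pair we conclude that
\begin{equation}
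(T^{-1}\mathbf 1)_{NN}=(1+O(1/N))\,\Phi .
\label{eq:distortion}
\end{equation}

The last entry also controls all the others. Let $f\ge0$ and $z=T^{-1}f$. The off-diagonal entries of $s$ are at most $-\tau/(2N)$. Row $(N,N)$ therefore gives $z_{kN}=O(N)z_{NN}$ for $k<N$. The first and third terms in row $(k,N)$ give $z_{jk}=O(N)z_{kN}$ for $j\le k<N$. Thus
\begin{equation}
0\le z_{jk}\le O(N^2)\,z_{NN}\qquad\text{for all }j\le k .
\label{eq:control}
\end{equation}

\emph{The finite perturbation.} Set $\sigma=N\delta/\Phi$, which is $2^{-\Omega(N)}$ by Eq.~(\ref{eq:Phi}). Follow the path $(B^0+tE,\ S^0\mp t\sigma vv^T)$ for $0\le t\le1$. While the pair is close,
\[
f_{jk}=w_k^TEw_j\pm\sigma\lambda_j(v^Tw_j)(v^Tw_k)=\pm(1+O(1/N))\,\sigma/N
\]
uniformly in $j$ and $k$. Since $T^{-1}\ge0$, Eq.~(\ref{eq:distortion}) gives $\dot\lambda_N=\pm(1+O(1/N))\delta$. By Eq.~(\ref{eq:control}), every $|z_{jk}|$ is $O(N^2\delta)$. Hence $|\dot\lambda_j|=O(N^{-10})$, and Eq.~(\ref{eq:norms}) gives $\|\dot W\|_F=O(N^6\delta)=O(N^{-6})$. For large $N$ these speeds are less than $N^{-5}/2$, so the pair stays close up to $t=1$. Its gaps are then $\Omega(N^{-3})$, and integrating $\dot\lambda_N$ completes the proof.

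\section{\label{app:B}PROOF OF LEMMA~\ref{lem:null}}

Work in $V\oplus V'$. Let $W$ contain the first $N$ vectors of a discriminant basis, with components $W_1$ in $V$ and $W_2$ in $V'$. Let $\Lambda=\diag(\lambda_1,\dots,\lambda_N)$. Matrix error terms below are in operator norm.

By Eq.~(\ref{eq:nu}) and $\|B^0-S^0\|\le4N^{-3/2}$, we have $J\le1+O(N^{-3/2})$ everywhere and $J\ge1-O(N^{-3/2})$ on $V$. The orthogonal complement of any $N-1$ vectors contains a nonzero vector of $V$. So $\lambda_j=1+O(N^{-3/2})$ for all $j\le N$.

Equation~(\ref{eq:normal}) says that
\[
BW=SW\Lambda+WA,
\]
where $A_{ij}=g_{ij}s_{ij}$ for $i<j\le N$ and $A_{ij}=0$ otherwise. Here $\|A\|\le(\lambda_1-\lambda_N)\|W^TSW\|_F=O(1/N)$. The range of $B$ lies in $V$. Taking the $V'$ component and using Eq.~(\ref{eq:nu}), we get $W_2(2\Lambda+A)=O(\nu)$, and hence $W_2=O(\nu)$.

It follows that $W_1^TW_1=I+O(\nu^2)$. The orthogonal polar factor $Q$ of the square matrix $W_1$ thus satisfies $W_1=Q+O(\nu^2)$. The off-diagonal block of $S$ is $O(\nu)$, so
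\[
W^TSW=Q^TS_VQ+O(\nu^2),\qquad W^TBW=Q^TB^0Q+O(\nu^2).
\]
Define $E$ by
\[
Q^T(B^0+E)Q=(Q^TS_VQ)\circ[\max(\lambda_j,\lambda_k)] .
\]
Since $W$ satisfies Eq.~(\ref{eq:normal}), every entry of $Q^TEQ$ is $O(\nu^2)$, and $\|E\|=O(N\nu^2)$. By Lemma~\ref{lem:normal}, the columns of $Q$ form a discriminant basis of $(B^0+E,S_V)$ with ratios $\lambda_1,\dots,\lambda_N$.

Finally, let $y=(y_1,y_2)$ be a unit vector orthogonal to the columns of $W$. Then $W_1^Ty_1=-W_2^Ty_2$, so $\|y_1\|=O(\nu)$ and $J(y)=O(\nu^2)$. This bounds the remaining ratios.

\begin{thebibliography}{99}
\bibitem{Fisher} R. A. Fisher, Annals of Eugenics \textbf{7}, 179 (1936).
\bibitem{CD} I. Cong and L. Duan, New Journal of Physics \textbf{18}, 073011 (2016).
\bibitem{YGL} K. Yu, G.-D. Guo, and S. Lin, Quantum dimensionality reduction by linear discriminant analysis, arXiv:2103.03131 (2021).
\bibitem{Liu} H.-L. Liu, C.-H. Yu, L.-C. Wan, S.-J. Qin, F. Gao, and Q.-Y. Wen, Quantum mean centering for block-encoding-based quantum algorithm, arXiv:2208.02143 (2022).
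\bibitem{Ahammad} M. Ahammad, QPSVT: Quantum pairwise singular value transformation, arXiv:2612.20026 (2026).
\bibitem{Chia} N.-H. Chia, A. Gily\'en, T. Li, H.-H. Lin, E. Tang, and C. Wang, Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning, arXiv:1910.06151 (2019).
\bibitem{Quartic} S. Chakrabarti, D. Herman, J. L. Kim, and G. Ozgul, The quartic gap between quantum and dequantized algorithms for linear algebra is tight, arXiv:2610.42069 (2026).
\bibitem{FS} D. H. Foley and J. W. Sammon, IEEE Transactions on Computers \textbf{C-24}, 281 (1975).
\bibitem{OT} T. Okada and S. Tomita, Pattern Recognition \textbf{18}, 139 (1985).
\bibitem{DL} J. Duchene and S. Leclercq, IEEE Transactions on Pattern Analysis and Machine Intelligence \textbf{10}, 978 (1988).
\bibitem{GOLDA} J. Liu, X. Cai, and M. Niranjan, GO-LDA: Generalised optimal linear discriminant analysis, arXiv:2305.14568 (2023).
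\bibitem{DK} C. Davis and W. M. Kahan, SIAM Journal on Numerical Analysis \textbf{7}, 1 (1970).
\bibitem{KB} B. Keith-Norambuena and J. Bekios-Calfa, On the spectral structure and objective equivalence of orthogonal multilabel Fisher discriminants, arXiv:2605.03283 (2026).
\bibitem{Ferrandi} G. Ferrandi, I. V. Kravchenko, M. E. Hochstenbach, and M. R. Oliveira, On the trace ratio method and Fisher's discriminant analysis for robust multigroup classification, arXiv:2211.08120 (2022).
\bibitem{HJ} R. A. Horn and C. R. Johnson, \textit{Matrix Analysis}, 2nd ed. (Cambridge University Press, Cambridge, 2013).
\bibitem{KP} I. Kerenidis and A. Prakash, Quantum recommendation systems, arXiv:1603.08675 (2016).
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, in \textit{Proceedings of STOC 2019}, p.~193; arXiv:1806.01838.
\bibitem{TaShma} A. Ta-Shma, Inverting well conditioned matrices in quantum logspace, in \textit{Proceedings of STOC 2013}, p.~881.
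\bibitem{Ambainis} A. Ambainis, Journal of Computer and System Sciences \textbf{64}, 750 (2002).
\end{thebibliography}

\end{document}
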